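# The Computational Price of Corruption in Sparse Linear Contextual Bandits with Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li, Zong, Ma and Jiang (2026) give polynomial-time methods for $s$-sparse linear contextual bandits with knapsacks and corrupted feedback. Under a population-design condition, their regret scales as $s^{1/3}T^{2/3}+(T/s)^{1/3}\Gamma$ at corruption level $\Gamma$. We determine how far a polynomial-time learner can improve this dependence on corruption. Under the planted clique conjecture, for $s\le T\le s^2$, a learner with clean regret $R\ge\sqrt{sT}$ must lose $(s/R)^{1/4}\sqrt{\Gamma T}$, up to subpolynomial factors, whenever this quantity polynomially exceeds $R$ and $\Gamma$. The bound holds with two actions and corrupted rewards, or with four actions and corrupted consumption alone. On the two-action instances, exponential time suffices for regret $\widetilde O(\sqrt{sT}+\Gamma)$. For every $R\ge s^{2/5}T^{3/5}$, we give a budget-feasible polynomial-time method that matches the lower bound at all corruption levels without knowing $\Gamma$. Consequently, $s^{1/3}T^{2/3}$ is the smallest leading term compatible with additive corruption in polynomial time. With a supplied bound $\Gamma\ge\sqrt{sT}$, the optimal rate is $s^{1/5}(\Gamma T)^{2/5}+\Gamma$, and no efficient learner attains this rate adaptively.

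## 1. Introduction

In contextual bandits with knapsacks (CBwK), a learner spends limited resources on actions whose rewards and consumptions depend on observed features. Wang et al. (2026) study the version in which these dependencies are sparse and linear and an adversary can falsify both kinds of feedback. When only the population of contexts is assumed to be well conditioned, their method uses forced exploration and pays a $T^{2/3}$ term. They leave the optimality of their rates open.

Statistical arguments cannot justify this term for a fixed number of actions. When budgets do not bind, exponential weights over sparse policies has regret $\widetilde O(\sqrt{sT}+\Gamma)$. That method enumerates supports, however, whereas Wang et al. solve convex programs. The relevant question is what remains possible in polynomial time.

We show that corruption changes the answer. An adversary can falsify a few high-leverage observations so that the inexpensive data show no linear correlation between features and outcomes. Leverage is high only along a hidden sparse direction, and exploiting this direction is as hard as detecting a planted clique. An efficient learner must then buy its information through costly exploration. The resulting tradeoff is governed by

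$$\Phi(R,\Gamma):=(s/R)^{1/4}\sqrt{\Gamma T},$$

where $R$ is the regret that the learner accepts on uncorrupted instances.

**Table 1.** Regret at corruption level $\Gamma\le T$ under population design.

| Learner | Bound on corruption | Regret | Status |
|---|---|---|---|
| Wang et al., forced exploration | Supplied or not | $s^{1/3}T^{2/3}+(T/s)^{1/3}\Gamma$ | Upper bound |
| Exponential time, on our two-action instances | Not supplied | $\sqrt{sT}+\Gamma$ | Upper bound |
| Efficient, additive in $\Gamma$ | Supplied or not | $s^{1/3}T^{2/3}+\Gamma$ | Tight |
| Efficient | $\Gamma\ge\sqrt{sT}$ supplied | $s^{1/5}(\Gamma T)^{2/5}+\Gamma$ | Tight |
| Efficient, clean regret $R\ge s^{2/5}T^{3/5}$ | Not supplied | $R+\Phi(R,\Gamma)+\Gamma$ | Corruption terms tight |

*Logarithms and design constants are omitted. Tightness concerns exponents, assumes the planted clique conjecture, and is proved for $s\le T\le s^2$.*

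### 1.1 Main Contributions

**1. A lower bound for every efficient learner.** Theorem 1 shows that clean regret $R$ forces regret $\Phi(R,\Gamma)$ under corruption. It uses the standard planted clique conjecture and the non-anticipating adversary of Wang et al. The contexts are i.i.d., sub-Gaussian, well conditioned, and never corrupted.

**2. A matching method for unknown corruption.** Theorem 2 attains $\widetilde O(R+\Phi(R,\Gamma)+\Gamma)$ for all $\Gamma$ at once while respecting observed budgets. At $R=s^{1/3}T^{2/3}$, it lowers the corruption coefficient from $(T/s)^{1/3}$ to $\widetilde O(1)$.

**3. Exact prices of additivity and adaptation.** The leading term $s^{1/3}T^{2/3}$ can be reduced polynomially only if the corruption coefficient grows polynomially. Not knowing $\Gamma$ also has a polynomial cost. On the two-action instances, both costs disappear with unlimited computation.

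**Relation to closest work.** Brennan and Bresler (2020) prove hardness of robust sparse estimation from passive samples, using variants of planted clique. Our inexpensive contexts adapt their imbalanced Gaussian mixtures, and we use their idea of mixing the rows of a planted matrix. A regret bound needs an additional step. The learner chooses which informative contexts to label, and a reduction able to label all of them could already find the clique. We handle this by deciding whether a label will be requested before generating the context. The algorithmic transport of Beigi et al. (2025) then produces a context consistent with that decision. We prove that either the simulation is accurate or one of its transport steps exposes the clique.

### 1.2 Related Work

**Sparse bandits and allocation.** Ma et al. (2023) analyze uncorrupted high-dimensional CBwK. Hao et al. (2020) prove an information-theoretic $T^{2/3}$ lower bound for sparse linear bandits with large action sets. We borrow their contrast between costly informative observations and inexpensive uninformative ones. With two actions, the obstruction has to be computational.

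**Corruption-robust bandits.** He et al. (2022) and Liu et al. (2024) obtain additive corruption terms with polynomial dependence on the ambient dimension. Qin and Zhang (2026) obtain a $\sqrt{\Gamma T}$ term using a regression oracle. When only the played action is charged, an unknown budget has an information-theoretic cost (Bogunovic et al. 2021). Our adversary pays for the worst action on every round.

**Computational lower bounds.** Planted clique reductions for sparse inference were developed by Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan et al. (2018). Buhai et al. (2024) and Kelner et al. (2024) give evidence of hardness for sparse regression with ill-conditioned designs. Diakonikolas et al. (2026) prove statistical-query bounds for regression with contaminated responses. Awasthi et al. (2015) derive regret bounds from planted clique under full information, and Kosoy and Pathak (2026) prove worst-case hardness in a different robust bandit model. None of these results gives a tradeoff between exploration and corruption.

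**Algorithmic ingredients.** Our method combines layered elimination (Auer 2002; Takemura et al. 2021), random subsampling of layers (Lykouris et al. 2018), and online regression (Foster and Rakhlin 2020). Resource pricing and stopping are taken from Wang et al.

## 2. Model, Benchmark, and Computation

### 2.1 Interaction and Feedback

There are $T$ rounds, $K$ actions, and $m$ resources with budgets $0<B_i\le T$. An additional null action earns and consumes nothing. Channel $i=0$ denotes reward, and channels $i=1,\dots,m$ denote consumption.

**Assumption 1 (Sparse linear outcomes).** Each context $x_t\in\mathbb R^d$ is drawn from a fixed distribution, independently of the past. Given the past and $x_t$, the clean outcome $y^{\rm cl}_{t,i}(a)\in[0,1]$ has mean $f_{t,i}(a)=\langle\theta_{a,i},x_t\rangle$, where $\|\theta_{a,i}\|_0\le s$.

**Assumption 2 (Population design).** For known $\kappa_x,L_x>0$, we have $\mathbb E[xx^\top]\succeq\kappa_xI$ and $\mathbb E\exp(\langle u,x\rangle^2/L_x^2)\le2$ for all unit vectors $u$.

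The adversary sees the past, the context, and the clean outcomes, but not the learner's fresh random seed. It replaces the outcomes by $y_{t,i}(a)=y^{\rm cl}_{t,i}(a)+c_{t,i}(a)\in[0,1]$. The learner sees $x_t$, chooses $a_t$, and observes $y_{t,i}(a_t)$ for every $i$.

Rescaling contexts by a known number does not change the problem, so we measure conditioning by the *design ratio* $L_x^2/\kappa_x$. Wang et al. normalize $\|x\|_2\le1$, which our hard instances satisfy after rescaling. Their constants involve $1/\kappa_x\ge d$, a factor omitted from Table 1. Ours involve only the ratio.

We write $\ell=\log(dT)$ and assume $d\ge3$. The notation $\widetilde O$ hides powers of $\ell$ and dependence on $K$, $m$, the design ratio, and the scale $Z$ defined next.

### 2.2 Benchmark, Resource Prices, and Corruption

Set $Z=T/\min_iB_i$. The corruption budget is

$$C_Z=\sum_{t=1}^T\max_a\Big\{|c_{t,0}(a)|+Z\max_{i\ge1}|c_{t,i}(a)|\Big\}.$$

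Let $V^{\rm UB}$ be the largest expected clean reward of a stationary randomized policy whose expected clean consumption meets the budgets. Regret is $\mathrm{Reg}=V^{\rm UB}-\mathbb E\sum_tf_{t,0}(a_t)$. A learner is *feasible* if its observed consumption never exceeds a budget.

Our algorithm uses the following *resource controller* of Wang et al. It plays the null action permanently once the observed use of some resource exceeds $B_i-1$. Earlier rounds are *active*. It runs exponential weights on $m+1$ coordinates, with gains $y_{t,i}(a_t)-B_i/T$ for the resources, gain zero for the last coordinate, and stepsize $\sqrt{\log(m+1)/T}$. The first $m$ normalized weights form $\lambda_t$ and define the clean score

$$F_t(a)=f_{t,0}(a)-Z\sum_{i=1}^m\lambda_{t,i}f_{t,i}(a).$$

**Lemma 1 (Wang et al. 2026, Proposition 1 and Appendices B.3–B.4).** Any action rule run with this controller is feasible, and its clean consumption exceeds each budget by at most $C_Z/Z$. Moreover,

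$$\mathrm{Reg}\le\mathbb E\sum_{t\text{ active}}\Big[\max_aF_t(a)-F_t(a_t)\Big]+\mathbb E[C_Z]+O\big(Z\sqrt{T\log(m+1)}\big),$$

where the maximum includes the null action.

### 2.3 Efficient Learners and the Hardness Assumption

A learner is *efficient* if it is a randomized algorithm whose running time is polynomial in $T,d,K,m$, with degree independent of $s$. As is customary for Gaussian reductions, we describe computations using exact arithmetic and Gaussian sampling. See Ma and Wu (2015) for discretization.

**Conjecture 1 (Planted clique).** Fix $\eta>0$ and let $N=\lceil s^{2+\eta}\rceil$. No randomized polynomial-time test distinguishes $G(2N,1/2)$ from the same graph with a uniformly planted $s$-clique with both error probabilities tending to zero as $s\to\infty$.

In lower bounds, $s\to\infty$ and $d=s^3$. Horizons, corruption levels, and regret targets are fixed rational powers of $s$, rounded up. Hypotheses compare their exponents, and $X\ll Y$ means that $X$ has the strictly smaller exponent.

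## 3. A Lower Bound for Efficient Learners

### 3.1 Regret Lower Bound

**Theorem 1 (Clean regret versus corrupted regret).** Assume Conjecture 1. Let $s\le T\le s^2$, $\sqrt{sT}\le R\le T$, and $1\le\Gamma\le T$. Suppose that

$$\max\{R,\Gamma\}\le R'\ll\Phi(R,\Gamma).$$

No efficient feasible learner has both regret $O(R)$ on all uncorrupted instances and regret $O(R')$ on all instances with $C_Z\le\Gamma$. This holds even if the learner knows $\Gamma$, the design ratio is an absolute constant, $m=1$, and the instances are restricted to either of the following classes.

1. There are two actions, consumption is zero, and only rewards are corrupted.
2. There are four actions, $B_1=T/2$, rewards are known constants, and only consumption is corrupted.

### 3.2 The Hard Instances

Choose a rational $\eta\in(0,1)$ with $R'\le s^{-2\eta}\Phi(R,\Gamma)$ for large $s$. Put $D=d-2$ and

$$\mu=s^{-2\eta}\sqrt{\frac sR},\qquad q=\frac{\Gamma}{T\ell},\qquad \delta=\sqrt{\mu q},\qquad W=\sqrt{\frac\mu q},\qquad w=\frac{1+\mu^2}{W(1+\delta^2)}.$$

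Fix an integer $k\in[s/3,2s/3]$. The hidden vector $v\in\mathbb R^D$ is either zero or $\mathbf 1_S/\sqrt{|S|}$ for a set $S$ of size $s-k$.

**The ideal stream.** On each round, draw an independent uniform sign $\sigma$, a scalar $Y\sim N(0,1)$, and a vector $g\sim N(0,I_D)$. The context is $x=(1,\sigma,z)$, where $z$ depends on the type of round.

- On a *costly* round ($\sigma=1$), set $z=g+\mu Yv$ and $b=0$.
- On a *free* round ($\sigma=-1$), draw $b\sim\mathrm{Bin}(k,\min\{1,q|Y|/k\})$ and set
$$z=w(g+\xi v),\qquad \xi=\delta Y-W\,\mathrm{sgn}(Y)\,b.$$

Action 1 pays $(5+\sigma)/8$. The observed reward $y$ of action 2 is Bernoulli with parameter $\frac12+\frac{Y}{2\ell}$, clipped to $[0,1]$. Playing action 2 on a costly round is called a *query*.

**The instance $\mathcal I_v$.** Contexts follow the same law, except that we *truncate* $z$ to zero unless

$$|Y|\le\ell,\qquad |\langle v,g\rangle|\le\ell,\qquad\|g\|_2\le2\sqrt D,\qquad b\le\sqrt\ell.$$

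The clean reward of action 2 is Bernoulli with mean

$$f(x)=\frac12+\frac{\mu\langle v,z\rangle}{2\ell(1+\mu^2)}.$$

Let $h(x)$ be the conditional mean of $y$ given the truncated context. The adversary converts the clean bit into a Bernoulli$(h(x))$ bit, changing it with probability $|h(x)-f(x)|$. It stops after $\Gamma$ changes. Action 1 is never corrupted, consumption is zero, and $B_1=T$.

**Proof overview.** A learner with clean regret $R$ can afford about $R$ queries, too few to locate a sparse signal of size $\mu$. On a typical free round, the signal has size $\delta$. On roughly a fraction $q$ of free rounds, leverage along $v$ is $W$ times larger and the feedback points the wrong way. Since $qW=\delta$, the two contributions to the linear correlation cancel. A learner that misses the signal loses about $\delta T$, which is nearly $\Phi(R,\Gamma)$. Appendix A converts any learner that avoids this loss into a planted clique test.

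### 3.3 Comparison with Unrestricted Computation

**Proposition 1.** A single inefficient learner, given no corruption bound, has regret $O(\sqrt{sT\log d})+2\Gamma$ on every $\mathcal I_v$.

*Proof.* For each $S'\subseteq[D]$ with $|S'|<s$, consider the policy that plays action 2 exactly when $\sigma=-1$ and $\sum_{j\in S'}z_j>0$. There are at most $d^s$ such policies, and one of them is optimal. EXP4 has expected regret $O(\sqrt{sT\log d})$ against each of them on the observed rewards (Auer et al. 2002). Passing to clean rewards changes each side of the comparison by at most $\Gamma$. ∎

## 4. A Matching Method for Unknown Corruption

### 4.1 Algorithm and Inputs

Rescale contexts so that $L_x=1$, and write $\kappa=\kappa_x$. Since all means lie in $[0,1]$, we have $\|\theta_{a,i}\|_2\le\kappa^{-1/2}$. The tuning input is an integer $R$. For sufficiently large constants $c_1,c_2$ depending on $K,m,\kappa$, define

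$$r=c_2\ell\sqrt{s/R},\qquad\mathcal K=\{\omega:\|\omega\|_2\le r,\ \|\omega\|_1\le\sqrt{2s}\,r\}.$$

Given $n$ observations $(X,y)$ of one action and channel, the *pilot* keeps the $s$ largest coordinates in absolute value of

$$\widehat\theta\in\arg\min_{\|\theta\|_2\le\kappa^{-1/2}}\Big\{\frac{\|y-X\theta\|_2^2}{2n}+\rho\|\theta\|_1\Big\},\qquad\rho=\frac{c_1\ell}{\sqrt n}.$$

The pilot is zero if $n=0$.

Pilots are refined by online linear optimization over $\mathcal K$. We use follow-the-regularized-leader with regularizer $\|\omega\|_p^2/\vartheta$, where $p=1+1/\log d$. For loss vectors $g_t$, its regret is

$$O\Big(sr^2/\vartheta+\vartheta\log d\sum_t\|g_t\|_\infty^2\Big)\tag{1}$$

(Shalev-Shwartz 2012, Chapter 2). All optimization problems here are convex, and inverse-polynomial accuracy suffices.

**Algorithm 1 (Localized layered elimination).** Run the resource controller throughout. Epoch $e=0,1,\dots$ has $n_e=2^eR$ rounds, with the last epoch cut at $T$. Its layers $j=0,\dots,e$ have probabilities $\pi_0=2^{-e}$ and $\pi_j=2^{j-e-1}$ for $j\ge1$.

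At the start of epoch $e\ge1$, compute each pilot $\widetilde\theta_{a,i}$ from the layer-0 plays of $a$ in epoch $e-1$. For each $j<e$, non-null $a$, and channel $i$, start an optimizer with $\vartheta=r\sqrt s/(\ell\sqrt{n_e\pi_j})$. Denote its current iterate by $\omega^j_{a,i}$. On each active round, do the following.

1. Let $\widehat f^j_{t,i}(a)$ be $\langle\widetilde\theta_{a,i}+\omega^j_{a,i},x_t\rangle$ clipped to $[0,1]$. Form scores $\widehat F^j_t(a)$ from these predictions and $\lambda_t$. The null action has score zero.
2. Let $\mathcal S_{t,0}$ contain all $K+1$ actions. For $j<e$, set
$$\mathcal S_{t,j+1}=\Big\{a\in\mathcal S_{t,j}:\widehat F^j_t(a)\ge\max_{a'\in\mathcal S_{t,j}}\widehat F^j_t(a')-2^{-j}\Big\}.$$
3. Draw $j_t\sim\pi$ and play $a_t$ uniformly from $\mathcal S_{t,j_t}$.
4. If $j_t<e$ and $a_t$ is non-null, give each optimizer $(j_t,a_t,i)$ the loss vector $(\widehat f^{j_t}_{t,i}(a_t)-y_{t,i}(a_t))x_t$.

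### 4.2 Regret and Resource Guarantees

**Theorem 2 (Unknown corruption).** Under Assumptions 1 and 2, let $s^{2/5}T^{3/5}\le R\le T$. Algorithm 1 is efficient and feasible, and its clean consumption exceeds each budget by at most $C_Z/Z$. Its regret satisfies

$$\mathrm{Reg}=\widetilde O\Big(R+(s/R)^{1/4}\sqrt{T\,\mathbb E[C_Z]}+\mathbb E[C_Z]\Big).$$

This theorem needs neither Conjecture 1 nor the restriction $T\le s^2$.

**Proof overview.** Near an accurate pilot, one unit of corruption adds only about $r$ to the cumulative squared prediction error. Random selection of the layer thins data and corruption at the same rate, so this holds for rarely sampled layers too. Elimination errors then contribute about $\sqrt{TrC_Z}$, which is $\Phi(R,C_Z)$ up to logarithms. An inaccurate pilot requires enough corruption to pay for the following epoch. Appendix B gives the proof.

## 5. Concrete Rates

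Throughout this section, assume Conjecture 1 and $s\ll T\le s^2$. Logarithmic factors in a putative guarantee can be absorbed by a slight increase in its exponents before Theorem 1 is applied.

**Corollary 1 (The price of additive corruption).** Let $s^{2/5}T^{3/5}\le R\le T$, and let $L\ge1$ be a power of $s$. An efficient feasible learner can guarantee $\widetilde O(R+L\Gamma)$ at every corruption level $\Gamma$ if and only if, in exponents,

$$R^{3/2}L\ge\sqrt s\,T.$$

The condition is the same whether or not $\Gamma$ is supplied. In particular, the best guarantee with $L=1$ is $\widetilde O(s^{1/3}T^{2/3}+\Gamma)$.

*Proof.* Sufficiency follows from Theorem 2 and $\Phi\le R+\Phi^2/R=R+\sqrt s\,T\Gamma/R^{3/2}$. If the condition fails, take $\Gamma=R/L$. Then $\Gamma\ge1$, because $L\ll\sqrt sT/R^{3/2}\le R$. Also $\Phi^2/R^2=\sqrt sT/(LR^{3/2})\gg1$. The guarantee would give regret $\widetilde O(R)$ whenever $C_Z\le\Gamma$, contradicting Theorem 1. ∎

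**Corollary 2 (Known corruption).** For a supplied bound $\sqrt{sT}\le\Gamma\le T$, the optimal regret exponent of efficient feasible learners is that of $R_\Gamma+\Gamma$, where

$$R_\Gamma:=s^{1/5}(\Gamma T)^{2/5}.$$

*Proof.* We have $\Phi(R_\Gamma,\Gamma)=R_\Gamma$, so Theorem 2 gives the upper bound. If $\Gamma\le R\ll R_\Gamma$, then $\Phi(R,\Gamma)\gg R$, and Theorem 1 excludes regret $O(R)$. Finally, let one action pay $1/2$ and another pay $1/2\pm\Gamma/(2T)$, always reported as $1/2$. One of the two signs forces regret at least $\Gamma/4$. ∎

**Corollary 3 (The price of adaptation).** Let $\sqrt{sT}\le\Gamma_1\ll\Gamma_2\le s^{1/3}T^{2/3}$. An efficient feasible learner with regret $\widetilde O(R_{\Gamma_1})$ at level $\Gamma_1$ cannot, at level $\Gamma_2$, have a smaller regret exponent than that of

$$(\Gamma_2/\Gamma_1)^{1/10}R_{\Gamma_2}.$$

Algorithm 1 with $R=R_{\Gamma_1}$ attains both rates.

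*Proof.* The displayed quantity equals $\Phi(R_{\Gamma_1},\Gamma_2)$. It polynomially exceeds $R_{\Gamma_2}$, which is at least $\max\{R_{\Gamma_1},\Gamma_2\}$. Apply Theorems 1 and 2. ∎

**Comparison of rates.** Take $T=s^2$ and $\Gamma=T^{3/4}$. Proposition 1 gives regret $\widetilde O(T^{3/4})$ on the hard instances, whereas the optimal efficient exponent is $4/5$. An efficient guarantee that is additive at all corruption levels requires leading exponent $5/6$.

## 6. Conclusion and Limitations

The forced-exploration term $s^{1/3}T^{2/3}$ is optimal, under the planted clique conjecture, for efficient learners whose regret is additive in corruption. Smaller clean regret $R$ is possible at the price $\Phi(R,\Gamma)$, and corrupted consumption alone can impose that price.

The lower bound concerns growing sparsity with $T\le s^2$. It constrains every guarantee that is uniform in $s$ and $T$, but it does not exclude bounds such as $\mathrm{poly}(s)(\sqrt T+\Gamma)$. We do not determine the optimal efficient rate for a supplied bound $\Gamma\ll\sqrt{sT}$. We also do not optimize the dependence on $K$, $m$, $Z$, or the design ratio.

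## Appendix A. Proof of the Lower Bound

Sections A.1–A.4 prove part 1 of Theorem 1, and Section A.5 deduces part 2. Suppose that an efficient learner has both regret guarantees. We enforce its polynomial time limit on every input.

A quantity is *negligible* if it is $s^{-\omega(1)}$. Set

$$N=\lceil s^{2+\eta}\rceil,\qquad J=\lceil R\ell\rceil,\qquad\tau=\delta T/\ell^2.$$

For large $s$,

$$\delta T=\frac{s^{-\eta}\Phi}{\sqrt\ell}\ge\frac{s^\eta R'}{\sqrt\ell},\qquad1\le W\le s^{1/2-2\eta},\qquad q\le\delta\le\mu\le s^{-2\eta}.\tag{2}$$

The bounds on $W$ follow from $W=\delta T\ell/\Gamma$, from $W=\mu/\delta$, and from $T/R=O(\sqrt s)$. Consequently, $1/W\le w\le2/W$, and each of $R'$, $\Gamma$, and $\sqrt T$ is $o(\tau)$.

### A.1 Validity of the Instances

**Lemma 2.** For large $s$, each $\mathcal I_v$ satisfies Assumptions 1 and 2 with an absolute design ratio, $\|x\|_2\le5\sqrt d$, and $C_Z\le\Gamma$. The instance $\mathcal I_0$ is uncorrupted. The contexts and observed rewards of $\mathcal I_v$ can be coupled to equal the ideal stream with probability $1-o(1)$.

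*Proof.* For integers $j\ge1$,

$$\mathbb P(b\ge j)\le q^j\,\mathbb E|Y|^j/j!\le q^j.$$

Together with Gaussian tail bounds, this shows that truncation has negligible probability. After truncation, $\|x\|_2\le5\sqrt d$ and $|\langle v,z\rangle|\le6\ell$. Hence $|f(x)-1/2|\le3\mu$, so $f$ is a valid mean. It has at most $|S|+1\le s$ nonzero coefficients.

Given $\sigma$, the vector $z$ is symmetric. Therefore $\mathbb E[xx^\top]=\mathrm{diag}(1,1,\mathbb E[zz^\top])$, and costly rounds alone give $\mathbb E[zz^\top]\succeq(\frac12-o(1))I$. For a unit vector $u$,

$$|\langle u,z\rangle|\le2|\langle u,g\rangle|+2|Y|+2b\mathbf 1\{b\le\sqrt\ell\}.$$

The last term has an absolute sub-Gaussian constant, because

$$\mathbb E\exp\big(b^2\mathbf 1\{b\le\sqrt\ell\}\big)\le1+\sum_{j\ge1}\big(qe^{\sqrt\ell}\big)^j\le2.$$

This proves Assumption 2.

If $v=0$, symmetry in $Y$ gives $h=f=1/2$. Otherwise let $\varphi=\mathrm{sgn}(h-f)$, extended by zero off the support, so that $\mathbb E|h-f|=\mathbb E[\varphi(x)(y-f(x))]$. Let $x^\circ$ be the context built from the same $\sigma,Y,g$ with $b=0$ and no truncation. Gaussian conditioning and the choice of $w$ give, for both types of round,

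$$\mathbb E\Big[\frac12+\frac Y{2\ell}\,\Big|\,x^\circ\Big]=f(x^\circ).$$

Thus $\varphi(x^\circ)(\frac12+\frac Y{2\ell}-f(x^\circ))$ has mean zero. After averaging over the Bernoulli draw, $\varphi(x)(y-f(x))$ equals this variable unless $b\ge1$ or truncation occurs. Without truncation, both variables are bounded by one. The truncation event contributes negligibly by Cauchy–Schwarz. Hence $\mathbb E|h-f|\le3q$.

The expected number of attempted changes is at most $3\Gamma/\ell$. By Markov's inequality, the adversary's cap is reached with probability $o(1)$. ∎

Define the observable gain on free rounds by

$$U=\sum_{t:\,\sigma_t=-1,\ a_t=2}(y_t-1/2).$$

**Lemma 3.** Run the learner on the ideal stream. If $v=0$, then with probability $1-o(1)$ it makes fewer than $J$ queries and $U<\tau$. If $v\ne0$, then $U\ge\tau$ with probability $1-o(1)$.

*Proof.* By Lemma 2, we may work on $\mathcal I_v$. Consumption is zero, so regret is the expected sum of the nonnegative gaps between the best mean and the played mean.

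If $v=0$, each query has gap $1/4$. The probability of $J$ queries is therefore $O(R/J)=o(1)$. Moreover, $U$ is a centered martingale sum with variance at most $T=o(\tau^2)$.

Suppose $v\ne0$, and write $\psi_t=f(x_t)-1/2$. The variable $\xi$ is symmetric and independent of $g$. Hence, with probability at least $0.039-o(1)$, a round is free and untruncated and has $\xi\ge0$ and $\langle v,g\rangle\ge1$. On such a round, $\psi_t\ge\delta/(4\ell)$. It follows that, with probability $1-o(1)$,

$$\sum_{t\text{ free}}(\psi_t)_+\ge\delta T/(120\ell).$$

The sum of gaps is at least $\sum_{t\text{ free}}[(\psi_t)_+-\mathbf 1\{a_t=2\}\psi_t]$. By Markov's inequality, it is at most $\tau$ with probability $1-o(1)$. Finally, $U$ differs from $\sum_{t\text{ free}}\mathbf 1\{a_t=2\}\psi_t$ by at most $\Gamma$ plus a centered martingale sum of variance at most $T$. Thus $U\ge(\ell/120-3)\tau$ with probability $1-o(1)$. ∎

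### A.2 Generating Passive Samples from a Graph

A *data set for $v$* consists of four independent parts:

1. $J$ independent costly pairs $(Y,\,g+\mu Yv)$;
2. $T$ independent costly vectors $g+\mu Yv$, with $Y$ withheld;
3. $T$ independent free pairs $(Y,\,w(g+\xi v))$;
4. an $N\times D$ *probe matrix* $M=\alpha\mathbf 1_Av^\top+G$.

Here $G$ has independent standard Gaussian entries, $|A|=k$, and $\alpha=\Theta(\sqrt s/\ell^2)$.

Split the input graph into two fixed halves of $N$ vertices. In the planted case, let $A$ and $S$ be the parts of the clique in these halves.

**Lemma 4.** Given the graph and $k\in[s/3,2s/3]$, one can produce $n_0=\lceil\ell^2\rceil$ data sets in polynomial time, with the following laws up to negligible total variation. Under $G(2N,1/2)$, they are independent data sets for $v=0$. Conditionally on a planted clique with $|A|=k$, they are independent data sets for $v=\mathbf 1_S/\sqrt{s-k}$.

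*Proof.* We first apply a standard Gaussianization step (Ma and Wu 2015; Brennan et al. 2018) to the bipartite adjacency matrix. Let $\phi_0$ and $\phi_1$ be the densities of $N(0,1)$ and $N(1/\ell,1)$. Replace each one by a draw from $\phi_1$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_1)_+$, using rejection sampling.

Since $\phi_1\le2\phi_0$ on $(-\infty,\ell\log2]$, a fair bit becomes standard Gaussian up to negligible error. After appending independent Gaussian columns, we have an $N\times D$ matrix $M_0=\ell^{-1}\mathbf 1_A\mathbf 1_S^\top+G$. The mean is zero under the null.

Draw $4n_0$ standard Gaussian matrices $G_i$ with average $\overline G$. A covariance calculation shows that the matrices $M_0/\sqrt{4n_0}+G_i-\overline G$ are independent probe matrices, with $\alpha=\ell^{-1}\sqrt{(s-k)/(4n_0)}$. Assign four to each data set and keep one of the four as part 4.

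For a probe matrix $M$ and an independent matrix $\Xi$ with operator norm at most $\alpha$, a fresh Gaussian matrix $G'$ gives

$$\frac{\Xi M}{\alpha}+\Big(I-\frac{\Xi\Xi^\top}{\alpha^2}\Big)^{1/2}G'=(\Xi\mathbf 1_A)v^\top+G'',\tag{3}$$

where $G''$ is standard Gaussian and independent of $\Xi$. We apply (3) to the other three matrices, drawing the $Y_t$ independently from $N(0,1)$.

*Part 1.* Use $J$ rows with $\Xi_{tj}=\mu Y_t/k$. Then $(\Xi\mathbf 1_A)_t=\mu Y_t$. Except with negligible probability,
$$\|\Xi\|^2\le2\mu^2JN/k^2=\widetilde O(s^{1-3\eta}).$$

*Part 2.* Use $T$ rows of independent $N(0,\mu^2/k)$ entries. Then the $(\Xi\mathbf 1_A)_t$ are independent $N(0,\mu^2)$ variables. Since $T\le N$, we have $\|\Xi\|^2=O(\mu^2N/k)=O(s^{1-3\eta})$ except with negligible probability.

*Part 3.* Use $T$ rows with
$$\Xi_{tj}=W\,\mathrm{sgn}(Y_t)\big(q|Y_t|/k-b_{tj}\big),$$
where the $b_{tj}$ are conditionally independent Bernoulli$(\min\{1,q|Y_t|/k\})$ variables. Since $qW=\delta$, the pairs $(Y_t,(\Xi\mathbf 1_A)_t)$ are independent copies of $(Y,\xi)$. Multiply the output of (3) by $w$.

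To bound this last matrix, condition on the $Y_t$, which are all at most $\ell$ in absolute value except with negligible probability. The entries of $\Xi$ are then independent, centered, and bounded by $W$, with variance at most $\mu\ell/k$. The matrix Bernstein inequality (Tropp 2012) gives

$$\mathbb P(\|\Xi\|\ge x)\le2N\exp\Big(-\frac{x^2}{2N\mu\ell/k+2Wx/3}\Big).$$

By (2), $\|\Xi\|^2=\widetilde O(\mu N/k+W^2)=\widetilde O(s^{1-\eta})$ except with negligible probability.

All three bounds are $o(\alpha^2)$, so (3) applies. ∎

### A.3 Deciding Before Sampling

The next lemma specializes the transport algorithm of Beigi et al. (2025). We include a proof of the form we need.

**Lemma 5.** Let $Q:\mathbb R^D\to\{0,1\}$, let $p=\mathbb P(Q(g)=1)$ for $g\sim N(0,I_D)$, and put $n=(DT)^3$. There is a procedure that first announces $\chi\sim\mathrm{Bernoulli}(p)$, then receives a vector $u$, and returns $z$ with $Q(z)=\chi$. If $u$ is an independent standard Gaussian vector, then $z$ is standard Gaussian and

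$$\mathbb E\|z-u\|_2^2=O(p\ell+1/T).$$

In that case, the expected number of evaluations of $Q$ is at most $1+2nD$.

*Proof.* Obtain $\chi$ by evaluating $Q$ on a fresh Gaussian vector. Construct $z$ one coordinate at a time. Let $\nu_j$ be the law of $g_j$ given $Q(g)=\chi$ and $g_{<j}=z_{<j}$. Draw $n$ samples from $\nu_j$ by repeatedly completing $z_{<j}$ with fresh Gaussians until $Q=\chi$. Let $I$ be the rank of $u_j$ among itself and $n-1$ fresh standard Gaussians. Take $z_j$ to be the $I$th smallest sample from $\nu_j$.

The rank $I$ is uniform and independent of those samples, so $z_j\sim\nu_j$. Hence $z$ has the Gaussian law conditioned on $Q=\chi$, and its unconditional law is standard Gaussian. The expected number of trials per sample is

$$\mathbb E\big[1/\mathbb P(Q(g)=\chi\mid g_{<j}=z_{<j})\big]\le2,$$

since each value of $\chi$ contributes at most one.

For the distance, write the samples from $\nu_j$ as $\mathsf m(g'_1),\dots,\mathsf m(g'_n)$, where $\mathsf m$ is the monotone transport from $N(0,1)$ and the $g'_i$ are independent standard Gaussians. Then

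$$z_j-u_j=\big[\mathsf m(g'_{(I)})-g'_{(I)}\big]+\big[g'_{(I)}-u_j\big].$$

The variable $g'_{(I)}$ is standard Gaussian. By Talagrand's (1996) inequality, the first bracket has conditional second moment at most $2\,\mathrm{KL}(\nu_j\|N(0,1))$.

The absolute mean of the second bracket is the expected $L_1$ distance between two independent Gaussian empirical distribution functions. With $\Psi$ the normal distribution function, this is at most $\int\sqrt{2\Psi(1-\Psi)/n}=O(n^{-1/2})$. The fourth moment of this bracket is at most $48$, so Hölder's inequality bounds its second moment by $O(n^{-1/3})$.

By the chain rule, the expected divergences sum to the binary entropy $H(p)$. Thus $\mathbb E\|z-u\|_2^2\le4H(p)+O(1/T)$. Finally, $H(p)\le p\log(e/p)\le p\log T+1/T$. ∎

### A.4 Simulation and the Planted Clique Test

Given one data set, simulate the learner as follows. On each round, draw the type $\sigma$ and the learner's seed. On a free round, use the next free pair.

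On a costly round, let $Q(z)$ indicate whether the learner, with its current state and this seed, would play action 2 on $(1,1,z)$. Start the procedure of Lemma 5. If it announces $\chi=1$, take the next pair $(Y,u)$ from part 1. Otherwise take the next vector $u$ from part 2. Pass $u$ to the procedure and show the learner the context $(1,1,z)$.

Whenever action 2 is played, the corresponding $Y$ is available, and we generate its reward as in the ideal stream. The simulation stops with an *alarm* in any of four cases:

- **(A1)** The learner makes its $J$th query.
- **(A2)** One transport uses more than $nDT^2$ evaluations.
- **(A3)** At the end of the run, $U\ge\tau$.
- **(A4)** At the end of the run, some costly round has $\|M(z-u)\|_\infty>\ell\|z-u\|_2$.

By (A2), the simulation runs in polynomial time.

**Lemma 6.** An alarm has probability $o(1)$ if $v=0$ and probability $1-o(1)$ if $v\ne0$, uniformly in $k$, $A$, and $S$.

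*Proof.* Let $P$ be the law of the run with alarms disabled and an unlimited supply of pairs. For analysis, attach the withheld $Y$ to each vector from part 2. Because $\chi$ is announced first, every costly round receives a fresh costly pair $(Y,u)$ independent of the past, the seed, and $\chi$. The actual simulation agrees with this run until an alarm occurs.

*The null case.* If $v=0$, Lemma 5 shows that $z$ is standard Gaussian given the past and the seed, and $Y$ is independent of all three. The learner therefore sees exactly the ideal stream. Lemma 3 controls (A1) and (A3). Markov's inequality bounds the probability of (A2) by $3/T$. The probe matrix is independent of the run, so (A4) has probability at most $2NTe^{-\ell^2/2}$.

*A comparison process.* Suppose $v\ne0$. Record the seed, $\chi$, $u$, $z$, $Y$, and the feedback on each costly round. Given the past, let $P_0$ be the law this record would have if $u$ and $Y$ were independent standard Gaussians. Its law under $P$ has density $\Lambda(u)$ with respect to $P_0$, where

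$$\Lambda(u)=\exp\big(\mu Y\langle v,u\rangle-\mu^2Y^2/2\big).$$

Define a second process $P^\star$ by using the density $\Lambda(z)$ on costly rounds and leaving free rounds unchanged. Under $P_0$, the seed, $Y$, and $z$ are independent, and $z$ is standard Gaussian. Hence $\Lambda(z)$ is a probability density, and it makes $(Y,z)$ a costly pair independent of the past and the seed. Under $P^\star$, the learner thus sees the ideal stream for $v$.

*The divergence on one round.* Put $\gamma=2\ell/\alpha$, and call a costly round *revealing* if

$$|\langle v,z-u\rangle|>\gamma\|z-u\|_2.$$

The conditional divergence from $P$ to $P^\star$ on a costly round is at most the symmetrized divergence. Since $(a-b)\log(a/b)\le\max\{a,b\}\log^2(a/b)$ for $a,b>0$, it is at most

$$\mu^2\,\mathbb E_0\big[\max\{\Lambda(u),\Lambda(z)\}\,Y^2\langle v,z-u\rangle^2\big].\tag{4}$$

Under $P_0$, each of $Y$, $\langle v,u\rangle$, and $\langle v,z\rangle$ is standard Gaussian. Let $\mathcal E$ be the event that all three are at most $\ell$ in absolute value. Both densities have second moment $\mathbb Ee^{\mu^2Y^2}\le2$. By Hölder's inequality, the complement of $\mathcal E$ contributes negligibly to (4), uniformly over the past.

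On $\mathcal E$, both densities lie in $[1/2,2]$. In particular, $P_0(\mathcal E,\text{revealing})\le2P(\text{revealing}\mid\text{past},\text{costly})$. The bit $\chi$ has the same law under $P_0$ and $P$. Splitting (4) according to whether the round is revealing and applying Lemma 5 bounds it by a negligible term plus

$$O(\mu^2\ell^2)\Big[\gamma^2\ell\,P(\text{query}\mid\text{past},\text{costly})+\frac{\gamma^2}{T}+\ell^2P(\text{revealing}\mid\text{past},\text{costly})\Big].$$

*Summing over rounds.* Stop both processes after the first revealing round, the $J$th query, or round $T$, whichever comes first. The stopped run contains at most $J$ queries and at most one revealing round. By the chain rule, the divergence between the stopped laws is at most a negligible term plus

$$O\big(\mu^2\ell^2(\gamma^2\ell J+\ell^2)\big)=\widetilde O(\mu^2R/s+\mu^2)=\widetilde O(s^{-4\eta}).$$

By Pinsker's inequality, their total variation distance is $o(1)$.

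Consider the event that no round is revealing, fewer than $J$ queries occur, and $U<\tau$. It is determined by the stopped record, and Lemma 3 gives it $P^\star$-probability $o(1)$. Its $P$-probability is therefore also $o(1)$.

It remains to treat a revealing round. Fix $i\in A$. Given the run, the $i$th coordinate of $M(z-u)/\|z-u\|_2$ on the first such round is Gaussian with variance one and absolute mean greater than $\alpha\gamma=2\ell$. Thus (A4) holds except with negligible probability. ∎

*Proof of Theorem 1, part 1.* For every integer $k\in[s/3,2s/3]$, run the simulation on each of the $n_0$ data sets of Lemma 4. Declare a planted clique if, for some $k$, most runs raise an alarm.

Under the null, Lemma 6 and a union bound give error probability $se^{-\Omega(\ell^2)}$ plus a negligible term. Under the planted law, $|A|\in[s/3,2s/3]$ with probability $1-o(1)$. For $k=|A|$, most runs then raise an alarm with probability $1-o(1)$. This contradicts Conjecture 1. ∎

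### A.5 Corruption of Consumption Alone

*Proof of Theorem 1, part 2.* Start from $\mathcal I_v$, with observed rewards $y_t(a)$ and clean means $f_a(x)$. Create four actions $(a,o)\in\{1,2\}\times\{0,1\}$ with

$$\text{reward }\frac{1+o}2,\qquad\text{observed consumption }\frac{1+o-y_t(a)}2.$$

Define clean consumption in the same way from $y_t^{\rm cl}(a)$. All means are $s$-sparse and linear. With budget $T/2$, we have $Z=2$, so $C_Z$ is unchanged.

Let $V=T\,\mathbb E\max_af_a(x)$. Consider the policy that chooses the best $a$ and sets $o=1$ with probability $\max_af_a(x)$. It meets the budget in expectation and earns $(T+V)/2$. Hence $V^{\rm UB}\ge(T+V)/2$.

On every round, reward equals observed consumption plus $y_t(a_t)/2$, with all terms zero for the null action. A feasible learner therefore earns at most

$$\frac T2+\frac12\sum_ty^{\rm cl}_t(a_t)+\frac{C_Z}2.$$

Playing the first component of its action gives an efficient learner for $\mathcal I_v$ with regret at most $2\,\mathrm{Reg}+\mathbb E[C_Z]$. This is $O(R)$ on $\mathcal I_0$ and $O(R')$ on the other instances. The proof of part 1 uses only these instances, so it gives a contradiction. ∎

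## Appendix B. Proof of the Unknown-Corruption Guarantee

In this appendix, $\lesssim$ hides constants depending on $K,m,Z,\kappa$. We may assume that $R$ exceeds a large constant multiple of $\ell$, since otherwise $T\le R^{5/3}$ is polylogarithmic. Let $C_e$ be the part of $C_Z$ incurred in epoch $e$. Since $Z\ge1$, it bounds the total corruption of each action and channel in that epoch. Sums over rounds include only active rounds.

### B.1 Accuracy of the Pilots

**Lemma 7.** With probability $1-O(1/T)$, every pilot computed for an epoch $e\ge1$ satisfies

$$\|\widetilde\theta_{a,i}-\theta_{a,i}\|_2\le\frac r2+O\Big(\sqrt\ell\,\frac{C_{e-1}}{n_{e-1}}\Big).\tag{5}$$

*Proof.* Fix one pilot and write its data as $y=X\theta+\varepsilon+\zeta$, where $\varepsilon$ is clean noise and $\zeta$ is corruption. Layer-0 plays are determined by coins independent of the contexts. Given those coins, the rows of $X$ are i.i.d. The following statements hold with probability $1-O(T^{-2})$.

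*(a) Sample size and curvature.* We have $R/(2K+2)\le n\le2R$. Moreover, for all $u$,

$$\frac{\|Xu\|_2^2}n\ge\frac\kappa2\|u\|_2^2-O(\ell/n)\|u\|_1^2.$$

The first claim is a Chernoff bound. The second is the restricted strong convexity bound for $n\gtrsim\ell$ i.i.d. rows satisfying Assumption 2 (Loh and Wainwright 2012; see also Wang et al. 2026, Appendix A.6).

*(b) Clean noise.* We have $\|X^\top\varepsilon\|_\infty/n\le\rho/2$. This follows from Azuma's inequality and $\max_t\|x_t\|_\infty\lesssim\sqrt\ell$.

*(c) Submatrices.* For every $k$, each submatrix of $X$ with at most $k$ rows and at most $k$ columns has operator norm $O(\sqrt{k\ell})$. Indeed, $\mathbb E\exp(\|X_Iu\|_2^2)\le2^k$ for $|I|\le k$ and a fixed unit vector $u$. Take a union bound over row sets, column sets, and a $1/2$-net of size at most $5^k$.

*(d) Retained corruption.* We have $\|\zeta\|_1\lesssim RC_{e-1}/n_{e-1}+\ell$. To see this, let $I_t$ indicate retention and put $p=R/n_{e-1}$. Corruption is fixed before the coin is drawn, so $\exp(\sum_t(I_t-2p)|c_{t,i}(a)|)$ is a supermartingale. Apply Markov's inequality.

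Let $u=\widehat\theta-\theta$ and $k=\max\{1,\lceil\|\zeta\|_1\rceil\}\le n$. Since $\|\zeta\|_\infty\le1$, the quantity $\zeta^\top Xu$ is at most the sum of the $k$ largest absolute coordinates of $Xu$. Sort the coordinates of $u$ by magnitude and split them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt k$. By (c), for large enough $c_1$,

$$\frac{\zeta^\top Xu}n\le O\Big(\frac{\sqrt\ell}n\Big)\big(k\|u\|_2+\sqrt k\|u\|_1\big)\le O\Big(\frac{k\sqrt\ell}n\Big)\|u\|_2+\frac\rho4\|u\|_1.$$

Sparsity gives $\|\theta\|_1-\|\widehat\theta\|_1\le2\sqrt s\|u\|_2-\|u\|_1$. Comparing the objective at $\widehat\theta$ and $\theta$ and using (b), we obtain

$$\frac{\|Xu\|_2^2}{2n}+\frac\rho4\|u\|_1\le\beta\|u\|_2,\qquad\beta=2\rho\sqrt s+O\big(k\sqrt\ell/n\big).$$

In particular, $\|u\|_1\le4\beta\|u\|_2/\rho$, so the subtracted term in (a) is $O(\beta^2)\|u\|_2^2$. If $\beta$ is below a sufficiently small constant, then $\|u\|_2\le8\beta/\kappa$. Otherwise $\|u\|_2\le2\kappa^{-1/2}\lesssim\beta$. Keeping the $s$ largest coordinates at most doubles the error.

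Finally, (a) and (d) give $\beta\lesssim\ell\sqrt{s/R}+\sqrt\ell\,C_{e-1}/n_{e-1}$. Choose $c_2$ large enough and take a union bound over the pilots. ∎

### B.2 Prediction Error Within a Layer

Call epoch $e\ge1$ *accurate* if each of its pilots is within distance $r$ of the true coefficient. This property is determined before the epoch begins. For $j<e$, define

$$\Delta_{t,j}=\max_{a\in\mathcal S_{t,j}}\big|\widehat F^j_t(a)-F_t(a)\big|.$$

Write $\mathbb E_e$ for expectation given the history before epoch $e$.

**Lemma 8.** In an accurate epoch, every layer $j<e$ satisfies

$$\mathbb E_e\sum_t\Delta_{t,j}^2=\widetilde O\Big(r\sqrt{sn_e/\pi_j}+r\,\mathbb E_e[C_e]\Big).$$

*Proof.* Fix a non-null action $a$ and a channel $i$, and suppress these indices. The vector $\omega^\star=\theta-\widetilde\theta$ is $2s$-sparse with norm at most $r$, so it lies in $\mathcal K$. Let $\omega_t$ be the layer's current iterate. Put $h_t=\langle\omega_t-\omega^\star,x_t\rangle$ and $I_t=\mathbf 1\{j_t=j,\ a_t=a\}$. Since $f_t\in[0,1]$, clipping gives

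$$(\widehat f_t-f_t)^2\le(\widehat f_t-f_t)h_t=(\widehat f_t-y_t)h_t+(y^{\rm cl}_t-f_t)h_t+c_th_t.$$

Multiply by $I_t$, sum over the epoch, and take expectations.

The first sum is the optimizer's regret against $\omega^\star$. Assumption 2 gives $\mathbb E\|x_t\|_\infty^2\le\log(2d)$, and $I_t$ has conditional mean at most $\pi_j$. By (1), this sum has expectation $\widetilde O(r\sqrt{sn_e\pi_j})$.

The second sum has mean zero, because the action is drawn independently of the current noise.

The third sum has expectation at most $\pi_j\mathbb E_e\sum_t|c_t||h_t|$, because corruption is fixed before the layer is drawn. The vector $\omega_t-\omega^\star$ has norm at most $2r$ and is determined before $x_t$. Hence $\mathbb E_e(|h_t|-c_3r\sqrt\ell)_+\le r/T$ for an absolute constant $c_3$. The third sum therefore contributes $\widetilde O(\pi_jr(\mathbb E_e[C_e]+1))$.

On the left, $I_t$ has conditional mean at least $\pi_j/(K+1)$ whenever $a\in\mathcal S_{t,j}$. Divide by $\pi_j$ and sum over actions and channels. ∎

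### B.3 Elimination and Assembly

*Proof of Theorem 2.* Put $\overline\Delta_{t,j}=2\Delta_{t,j}\mathbf 1\{2\Delta_{t,j}>2^{-j}\}$. If $2\Delta_{t,j}\le2^{-j}$, the best action in $\mathcal S_{t,j}$ survives to $\mathcal S_{t,j+1}$. In every case, the action with the best predicted score survives and is within $2\Delta_{t,j}$ of the best. Therefore

$$\max_{\mathcal S_{t,j}}F_t-\max_{\mathcal S_{t,j+1}}F_t\le\overline\Delta_{t,j}.$$

Also, every action in $\mathcal S_{t,j+1}$ is within $2^{-j}+2\Delta_{t,j}\le2^{1-j}+\overline\Delta_{t,j}$ of the best action in $\mathcal S_{t,j}$. Actions in layer 0 have score gap at most $1+Z$. Since $\pi_j2^{-j}\le2^{-e}$, averaging over the layer bounds the expected score gap on round $t$ by

$$O\big((e+1)2^{-e}\big)+\sum_{j<e}\overline\Delta_{t,j}.\tag{6}$$

The first term contributes $\widetilde O(R)$ per epoch.

*Accurate epochs.* Let $\Sigma=\mathbb E_e\sum_t\Delta_{t,j}^2$. The definition of $\overline\Delta$ and Cauchy–Schwarz give

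$$\mathbb E_e\sum_t\overline\Delta_{t,j}\le\min\big\{2^{j+2}\Sigma,\ 2\sqrt{n_e\Sigma}\big\}.$$

Use the first bound when the first term in Lemma 8 dominates, and the second bound otherwise. We have $2^j/\sqrt{\pi_j}\le2^{e+1}=2n_e/R$ and $n_e\le2T$. The contribution is therefore

$$\widetilde O\Big(\frac TR\,r\sqrt{sT}+\sqrt{Tr\,\mathbb E_e[C_e]}\Big)=\widetilde O\Big(s(T/R)^{3/2}+(s/R)^{1/4}\sqrt{T\,\mathbb E_e[C_e]}\Big).$$

The hypothesis $R\ge s^{2/5}T^{3/5}$ gives $s(T/R)^{3/2}\le R$.

*Other epochs.* If an epoch is not accurate and its pilots satisfy (5), then $r\lesssim\sqrt\ell\,C_{e-1}/n_{e-1}$. Every vector $\widetilde\theta_{a,i}+\omega^j_{a,i}-\theta_{a,i}$ then has norm $\widetilde O(C_{e-1}/n_{e-1})$ and is determined before the current context. Assumption 2 gives $\mathbb E_e\Delta_{t,j}=\widetilde O(C_{e-1}/n_{e-1})$. Since $n_e=2n_{e-1}$, the second term in (6) contributes $\widetilde O(C_{e-1})$. Epochs whose pilots violate (5) contribute $O(1)$ in expectation by Lemma 7.

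There are $O(\ell)$ epochs, each with $O(\ell)$ layers. Summing and applying Jensen's inequality bounds the expected total score gap by

$$\widetilde O\Big(R+(s/R)^{1/4}\sqrt{T\,\mathbb E[C_Z]}+\mathbb E[C_Z]\Big).$$

Since $\sqrt T\le R$, Lemma 1 converts this into the stated regret bound and supplies both resource guarantees. ∎
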